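# ON $k$-STEP $M$-ESTIMATION WITH A DISCONTINUOUS SCORE

Claude

*Autonomous unpublished manuscript*

> We determine how far a $k$-step estimator can be from the $M$-estimator of a regression parameter whose dimension $p$ grows with the sample size $n$. We assume that the score has bounded variation and a jump, that the errors have known scale and a Lipschitz density, and that the Newton step length is estimated with moderate accuracy. The design satisfies two conditions typical of sub-Gaussian regressors, and $p\to\infty$ with $p\le n^{1-\zeta}$ for some $\zeta>0$. Fix $k$, and let the starting value range over a ball about the $M$-estimator with radius of order $(p/n)^{1/2}$. With probability tending to one, the convex hull of the resulting $k$-step estimators lies between two balls about the $M$-estimator, both with radius of order $(p/n)^{1-2^{-k-1}}$. We deduce that the usual limit laws for contrasts and for the quadratic form hold for all $(n/p)^{1/2}$-consistent initial estimators if and only if $p=o(n^{(2^k-1)/(2^{k+1}-1)})$. The critical exponents are $1/3,3/7,7/15,\dots$. Regression quantiles are included.

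*Key words and phrases.* Large $p$ asymptotics, $M$-processes, $k$-step estimators, regression quantiles, Sudakov minoration.

## 1. Introduction

Consider the linear model
$$Y_j=x_j'\theta+e_j,\qquad 1\le j\le n, \tag{1.1}$$
in which the $x_j\in\mathbb R^p$ are nonrandom and the $e_j$ are independent with distribution function $F$. The dimension, the design and all vectors in $\mathbb R^p$ may change with $n$. We parametrise the model so that $X'X=\sum_jx_jx_j'=nI$. The scale is taken to be known, or irrelevant as it is for regression quantiles.

An $M$-estimator $\hat\theta$ with score $\psi$ is an approximate root of $\sum_jx_j\psi(Y_j-x_j't)$. Given an estimator $\hat\lambda$ of $\lambda=\int F'\,d\psi$, one Newton step towards such a root is
$$\hat T(t)=t+(n\hat\lambda)^{-1}\sum_{j=1}^nx_j\psi(Y_j-x_j't). \tag{1.2}$$
If $\theta^*$ is an initial estimator, $\hat T(\theta^*)$ is the type II one-step estimator of Bickel (1975). The iterate $\tilde\theta=\hat T^k(\theta^*)$ is the $k$-step estimator.

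The appeal of these estimators is that their limit laws do not depend on which sufficiently consistent $\theta^*$ is used. Welsh (1989) studied this property for increasing $p$ through the stochastic equicontinuity of the $M$-process. For discontinuous $\psi$ he required $p^3(\log n)^2/n\to0$ for contrasts and $p^4(\log n)^2/n\to0$ for quadratic forms. He dealt with a predetermined number of steps by reducing it to one step. We ask what the further steps achieve: *for which dimensions do $k$ steps erase the influence of the initial estimator?*

In fixed dimension, the distance between an $M$-estimator and its one-step or $k$-step version was studied by Janssen, Jurečková and Veraverbeke (1985), Jurečková and Sen (1990) and Jurečková and Malý (1995). The slow convergence caused by jumps, with its rate $n^{-1+2^{-k-1}}$, belongs to that literature. There it is a second-order effect, since one step already gives the limit law. In increasing dimension, He and Shao (2000) and Pan and Zhou (2021) linearised regression quantiles when $p^3/n\to0$, apart from logarithms. Chen, Liu and Zhang (2019) iterated a smoothed Newton step and obtained a remainder of order $(p/n)^{3/4}$, again apart from logarithms. Unsmoothed steps are used by Chen, Liu and Zhang (2022) and by Chernozhukov, Fernández-Val and Melly (2022). We know of no earlier lower bound for the $k$-step estimator in increasing dimension, even for $k=1$.

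Put
$$\varepsilon=p/n,\qquad \delta_k=\varepsilon^{\,1-2^{-k-1}},\quad k\ge-1,$$
so that $\delta_{-1}=1$, $\delta_0=\varepsilon^{1/2}$ and $\delta_{k+1}=(\varepsilon\delta_k)^{1/2}$. We prove that, under the conditions of Sections 2 and 4 and for fixed $k$, the worst-case distance from $\tilde\theta$ to $\hat\theta$ has exact order $\delta_k$ in every direction simultaneously. No logarithm is lost in either bound. The limit laws therefore hold for every $\theta^*$ with $|\theta^*-\theta|=O_p(\delta_0)$ exactly when $n^{1/2}\delta_k\to0$, that is, when
$$p^{\,2^{k+1}-1}\big/\,n^{\,2^k-1}\to0. \tag{1.3}$$
For one, two and three steps this reads
$$p^3/n\to0,\qquad p^7/n^3\to0,\qquad p^{15}/n^7\to0.$$
The condition is the same for contrasts and for the quadratic form. No fixed number of steps suffices once $p$ is of order $n^{1/2}$.

The main difficulty is that every step reuses the same errors, so the points to which a step is applied depend on that step. We resolve this by rounding the errors to a resolution between $\delta_i$ and $\delta_{i-1}$. The rounded errors determine the $i$th iterates to within $o(\delta_i)$, while the discarded parts govern how the next step separates them. Rounding as a way of removing dependence goes back to Le Cam (1960), who applied it to the initial estimator.

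Section 2 lists the conditions, and Section 3 analyses a single step taken from data-dependent points. The main theorem is proved in Section 4. Condition (1.3) and regression quantiles are treated in Section 5.

## 2. Conditions

Conditions (C.1)–(C.6) are in force throughout. The functions $\psi$ and $F$ do not depend on $n$.

(C.1) $\psi=\psi^+-\psi^-$, where $\psi^\pm$ are bounded and nondecreasing.

(C.2) $F$ has a bounded Lipschitz density $f$, $E\psi(e_1)=0$ and $\lambda=\int f\,d\psi\ne0$.

(C.3) There is a point $v$ with $f(v)>0$ and $\psi(v+)\ne\psi(v-)$.

We write $d=E\psi(e_1)^2$. The conditions on the design and the dimension are:

(C.4) There is a $C_0<\infty$ such that, for every nonempty $J\subset\{1,\dots,n\}$,
$$\lambda_{\max}\Big(\sum_{j\in J}x_jx_j'\Big)\le C_0\{p+|J|\log^2(en/|J|)\}.$$

(C.5) There is a $c_0>0$ such that $|x_j|^2\ge c_0p$ for all but $o(n)$ indices $j$.

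(C.6) $p\to\infty$, and $p\le n^{1-\zeta}$ for some $\zeta>0$.

Conditions (C.4) and (C.5) hold with probability tending to one if the design is obtained by normalising a matrix of independent, identically distributed, standardised sub-Gaussian entries, with or without an intercept. For (C.4), apply Theorem 4.4.5 of Vershynin (2018) to each set of rows and take a union bound. Condition (C.5) follows from the law of large numbers. The normalisation is harmless by Theorem 4.6.1 of the same book. Our design conditions differ from those of Welsh (1989), and in particular we do not use his condition (C.11).

In the proofs we take $\theta=0$ and, after dividing $\psi$ and $\hat\lambda$ by $\lambda$, we take $\lambda=1$. Put $\ell=\log n$ and $L=\ell^3$. The letters $c$ and $C$ denote positive constants, inequalities are asserted for large $n$, and "with high probability" means with probability tending to one.

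Let $\Psi=\psi^++\psi^-$. Since $f$ is bounded, Fubini's theorem gives
$$E|\psi(e_1-y)-\psi(e_1-z)|\le E|\Psi(e_1-y)-\Psi(e_1-z)|\le C|y-z|. \tag{2.1}$$
Considering the event that $e_1$ lies between $v+y$ and $v+z$, we obtain from (C.3) that
$$E\{\psi(e_1-y)-\psi(e_1-z)\}^2\ge c|y-z|,\qquad |y|,|z|\le c. \tag{2.2}$$

Let $H(u)$ be the set of indices of the $p$ largest values of $|x_j'u|$. Suppose $|u|\le1$. By (C.4), for $m\ge p$ the $m$th largest value is at most $C\log(en/m)$. Hence
$$\max_{j\notin H(u)}|x_j'u|\le C\ell,\qquad \sum_{j\notin H(u)}(x_j'u)^4\le Cn. \tag{2.3}$$
Also by (C.4),
$$\sum_{j\in J}(x_j'u)^2\le Cp\ell^2,\qquad \sum_{j\in J}|x_j'u|\le Cp\ell\qquad\text{if }|J|\le p. \tag{2.4}$$

If $|u|=1$ and exactly $m$ indices have $|x_j'u|\ge1/2$, these bounds give $1\le C\varepsilon\ell^2+1/4+C(m/n)^{1/2}$. So there is a $\kappa\in(0,1/2)$ such that
$$\#\{j:|x_j'u|\ge1/2\}\ge2\kappa n\qquad\text{for all unit }u. \tag{2.5}$$
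We measure the separation of two parameter values by
$$\phi(w)=n^{-1}\min_{|J|\ge\kappa n}\sum_{j\in J}|x_j'w|.$$
This function is homogeneous and 1-Lipschitz. It equals $\phi_1-\phi_2$, where $n\phi_1(w)$ is the sum of all the $|x_j'w|$ and $n\phi_2(w)$ is the sum of the $n-\lceil\kappa n\rceil$ largest. Each $\phi_i(w)$ is the maximum of $u'w$ over finitely many vectors $u=n^{-1}\sum_{j\in J}\pm x_j$, all of which satisfy $|u|\le1$.

**LEMMA 2.1.** *If a random vector $w$ satisfies $P(|u'w|\le y)\le\kappa/8$ for every unit $u$, then $E\phi(w)\ge cp^{1/2}y$.*

**PROOF.** By (C.5), the expected number of $j$ with $|x_j'w|\le(c_0p)^{1/2}y$ is at most $\kappa n/4$. With probability at least $1/2$ there are at most $\kappa n/2$ such indices, and then $\phi(w)\ge\kappa(c_0p)^{1/2}y/2$. □

## 3. Two-sided stochastic equicontinuity results

Let
$$T(t)=t+n^{-1}\sum_jx_j\psi(e_j-x_j't),\qquad \Delta_j(s,t)=\psi(e_j-x_j's)-\psi(e_j-x_j't).$$
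Thus $T$ is the step (1.2) with $\lambda$ known, and $n^{1/2}\{T(t)-T(0)\}$ is the remainder in the linearisation of the $M$-process.

Fix $B\ge\max(2,5d^{1/2})$ and let $\mathcal B=\{t:|t|\le B\delta_0\}$. Let $\Lambda\subset\mathcal B$ be an $n^{-3}$-net that contains $0$ and has at most $n^{4p}$ points. Write $\pi(t)$ for a point of $\Lambda$ nearest to $t$.

For dyadic $h=2^{-m}$, let $\mathcal G_h$ be the $\sigma$-field generated by $\lceil F(e_j)/h\rceil$, $1\le j\le n$. It records which of $1/h$ intervals of probability $h$ contains each error. These $\sigma$-fields increase as $h$ decreases, and the errors remain independent given $\mathcal G_h$. A subscript $h$ on $E$, $P$, Var or Cov denotes conditioning on $\mathcal G_h$. Define the random functions $T_h(t)=E_hT(t)$ and
$$W_h(s,t)=T(s)-T(t)-T_h(s)+T_h(t)=n^{-1}\sum_jx_j\{\Delta_j(s,t)-E_h\Delta_j(s,t)\}.$$

We begin with bounds in which logarithms do not matter. The method of proof is that of Bickel (1975) and Welsh (1989).

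**LEMMA 3.1.** *We have $|T(0)|/\delta_0\to_Pd^{1/2}$. With high probability, for all $s,t\in\mathcal B$ and all dyadic $h\in[\varepsilon,1]$,*
$$|T(s)-T(t)|\le L\{(\varepsilon|s-t|)^{1/2}+\varepsilon\}, \tag{3.1}$$
$$|T(t)-T_h(t)|\le L(\varepsilon h)^{1/2}, \tag{3.2}$$
$$|T_h(s)-T_h(t)|\le L\{(\varepsilon/h)^{1/2}|s-t|+\varepsilon\}. \tag{3.3}$$

**PROOF.** The variable $n|T(0)|^2$ is a quadratic form in the bounded variables $\psi(e_j)$, and its matrix $XX'/n$ is a projection of rank $p$. It has mean $dp$ and variance $O(p)$, which proves the first claim.

Next, $ET(t)=ET_h(t)=n^{-1}\sum_jx_jg(x_j't)$, where $g(z)=z+E\psi(e_1-z)$. By (C.2),
$$|g'(z)|=\Big|\int\{f(y)-f(y+z)\}\,d\psi(y)\Big|\le C\min(|z|,1).$$
Splitting the Jacobian according to whether $j\in H(t)$, we see from (2.3) and (2.4) that $ET$ is Lipschitz on $\mathcal B$ with constant $\ell^2\varepsilon^{1/2}$. Its contribution to (3.1) and (3.3) is therefore of smaller order than the stated bounds.

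Let $\xi_j$ be independent, centred and bounded by a constant, and put $V=n^{-1}\sum_jE\xi_j^2$. Outside an event of probability $n^{-9p}$,
$$\Big|n^{-1}\sum_jx_j\xi_j\Big|\le C\ell^2\{(\varepsilon V)^{1/2}+\varepsilon\}. \tag{3.4}$$
To see this, let $u$ range over a $1/4$-net of the unit sphere with at most $9^p$ points. Bound the terms with $j\in H(u)$ by (2.4), and apply Bernstein's inequality to the others, whose weights are at most $C\ell$.

We apply (3.4) three times for each $h$ and each $s,t\in\Lambda$.

For $\xi_j=\Delta_j-E\Delta_j$, (2.1) gives $V\le C|s-t|$.

For $\xi_j=\psi(e_j-x_j't)-E_h\psi(e_j-x_j't)$, we have $V\le Ch$, because the oscillations of $\psi$ over disjoint intervals have a bounded sum.

For $\xi_j=E_h\Delta_j-E\Delta_j$, the bound $|E_h\Delta_j|\le h^{-1}E|\Delta_j|$ gives
$$E(E_h\Delta_j)^2\le C\{x_j'(s-t)\}^2/h, \tag{3.5}$$
so $V\le C|s-t|^2/h$.

A union bound proves (3.1)–(3.3) on $\Lambda$, with $C\ell^2$ in place of $L$.

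It remains to pass from $\Lambda$ to $\mathcal B$. For $t\in\mathcal B$ we have $|x_j'(t-\pi(t))|\le n^{-2}$. Hence $|\Delta_j(t,\pi(t))|\le\omega_j(\pi(t))$, where
$$\omega_j(s)=\Psi(e_j-x_j's+n^{-2})-\Psi(e_j-x_j's-n^{-2}).$$
By (2.1) and Bernstein's inequality, $\max_{s\in\Lambda}\sum_j\omega_j(s)\le Cp\ell$ with high probability. Then (2.3) and (2.4) give $|T(t)-T(\pi(t))|\le C\ell^2\varepsilon$. Finally, $|E_h\Delta_j(t,\pi(t))|\le Cn^{-2}/h$, so $|T_h(t)-T_h(\pi(t))|\le C/n$. □

It follows that, with high probability, $|T(t)|\le B\delta_0/2$ on $\mathcal B$. Thus $T$ maps $\mathcal B$ into itself, and so does $T_h$ for $\varepsilon\le h\le L^{-2}$. Induction in (3.1) gives
$$\operatorname{diam}T^i(\mathcal B)\le4L^2\delta_i\qquad\text{for all }i\ge0. \tag{3.6}$$

Write $U=o_*(r)$ if, for some $c>0$, $|U|\le n^{-c}r$ with high probability. When $U$ depends on points of $\mathcal B$ or on an index, the bound is to hold for all of them simultaneously.

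For fixed $i\ge0$, let $h_i$ be the largest dyadic number not exceeding $(\delta_{i-1}\delta_i)^{1/2}$. By (C.6), each of $\varepsilon/\delta_i$, $\delta_i/h_i$ and $h_i/\delta_{i-1}$ is bounded by a negative power of $n$. Lemma 3.1 therefore gives, for $s,t\in\mathcal B$,
$$T(s)-T(t)=o_*(\delta_{i+1})\qquad\text{if }s-t=o_*(\delta_i), \tag{3.7}$$
$$T(t)-T_{h_i}(t)=o_*(\delta_i), \tag{3.8}$$
$$T(s)-T(t)=W_{h_i}(s,t)+o_*(\delta_{i+1})\qquad\text{if }s-t=O(\delta_i). \tag{3.9}$$

Call a finite family $\{t_l\}$ of random points *$i$-predictable* if it lies in $\mathcal B$ with high probability and there are $\mathcal G_{h_i}$-measurable points $\bar t_l\in\Lambda$ with $\max_l|t_l-\bar t_l|=o_*(\delta_i)$. We call $\bar t_l$ the *proxy* of $t_l$. By (3.7) and (3.8), the image under $T$ of an $i$-predictable family is $(i+1)$-predictable, with proxies $\pi(T_{h_{i+1}}(\bar t_l))$.

The next lemma shows that conditioning on $\mathcal G_h$ leaves enough randomness at scales below $h$.

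**LEMMA 3.2.** *For each dyadic $h\in[\varepsilon,1]$ there is an event $\Omega_h\in\mathcal G_h$, of probability at least $1-n^{-p}$, on which, for all $s,t\in\Lambda$ and all unit $u$,*
$$n^{-1}\sum_j(x_j'u)^2E_h|\Delta_j(s,t)|\le C(|s-t|+L\varepsilon), \tag{3.10}$$
$$n^{-1}\sum_j(x_j'u)^2\operatorname{Var}_h\Delta_j(s,t)\ge c\,\phi(s-t)-CL\varepsilon\qquad\text{if }|s-t|\le h/L. \tag{3.11}$$

**PROOF.** Both left sides are quadratic forms in $u$ of bounded norm. We may therefore restrict $u$ to an $n^{-3}$-net, which leaves at most $n^{12p}$ triples $(s,t,u)$. By Bernstein's inequality, a sum $S$ of independent variables with values in $[0,b]$ satisfies
$$ES/2-Cbp\ell\le S\le2ES+Cbp\ell$$
outside an event of probability $n^{-14p}$.

In the sum in (3.10), the indices in $H(u)$ contribute at most $Cp\ell^2$. The other terms are independent and bounded by $C\ell^2$. By (2.1), (2.3) and the Cauchy–Schwarz inequality, their total mean is at most $Cn|s-t|$. This proves (3.10).

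For (3.11), let $J$ consist of the indices outside $H(s)\cup H(t)\cup H(s-t)$ with $|x_j'u|\ge1/2$. By (2.5), $|J|\ge\kappa n$. Uniformly in $j\in J$, the numbers $x_j's$ and $x_j't$ are $o(1)$, and $x_j'(s-t)=o(h)$. Hence (2.2) and (3.5) give
$$E\operatorname{Var}_h\Delta_j=E\Delta_j^2-E(E_h\Delta_j)^2\ge c|x_j'(s-t)|.$$
Thus $\sum_{j\in J}\operatorname{Var}_h\Delta_j$ has independent bounded terms and mean at least $cn\phi(s-t)$. This proves (3.11). □

For $|u|\le1$, let $Z_h(u;s,t)$ be $u'W_h(s,t)$ with the terms $j\in H(u)$ deleted. Given $\mathcal G_h$, it is a sum of independent centred terms bounded by $C\ell/n$. By (2.4),
$$|Z_h(u;s,t)-u'W_h(s,t)|\le C\ell\varepsilon. \tag{3.12}$$
On $\Omega_h$, for any $s,t,s_1,t_1\in\Lambda$, (3.10) and the boundedness of $\psi$ give
$$|\operatorname{Cov}_h\{Z_h(u;s,t),Z_h(u;s_1,t_1)\}|\le C(|s-t|+L\varepsilon)/n. \tag{3.13}$$
If also $|u|=1$ and $|s-t|\le h/L$, then (3.11) and (2.4) give
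$$\operatorname{Var}_hZ_h(u;s,t)\ge\{c\,\phi(s-t)-CL\varepsilon\}/n. \tag{3.14}$$

We need two facts about maxima of such sums.

**LEMMA 3.3.** *Let $(\xi_{j1},\dots,\xi_{jN})$, $1\le j\le n$, be independent centred vectors with $|\xi_{jl}|\le b$. Put $Z_l=\sum_j\xi_{jl}$ and $Z=\max_lZ_l$, and suppose that $\operatorname{Var}Z_l\le V$ for all $l$. There is an absolute constant $c>0$ such that:*

(i) *$P(|Z-EZ|\ge y)\le2\exp\{-cy^2/(V+bEZ+by)\}$ for all $y>0$.*

(ii) *If $N\ge4$, $\operatorname{Var}(Z_l-Z_m)\ge\alpha^2$ for $l\ne m$, and $b^2\log N\le c\alpha^2$, then $EZ\ge c\alpha(\log N)^{1/2}-2V^{1/2}$.*

**PROOF.** Part (i) is Talagrand's concentration inequality; see Klein and Rio (2005), Theorems 1.1 and 1.2.

For (ii) we use the minoration of Talagrand (1993). It states that if $N$ vectors $(y_{jl})_j$ have entries bounded by $b$ and mutual Euclidean distances at least $\alpha$, and the $\sigma_j$ are independent random signs, then
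$$E\max_l\sum_j\sigma_jy_{jl}\ge c\min\{\alpha(\log N)^{1/2},\alpha^2/b\}.$$

Take independent copies $\xi^+$ and $\xi^-$ of the array, and put $y_{jl}=(\xi_{jl}^+-\xi_{jl}^-)/2$ and $U_l=\sum_j(\xi_{jl}^++\xi_{jl}^-)/2$. Then $(Z_l)$ has the law of $(U_l+\sum_j\sigma_jy_{jl})$.

For $l\ne m$, the sum $\sum_j(y_{jl}-y_{jm})^2$ has terms in $[0,4b^2]$ and mean at least $\alpha^2/2$. By Chernoff's bound and the condition on $N$, all these sums exceed $\alpha^2/4$ with probability at least $1/2$.

At least $N/2$ indices satisfy $|U_l|\le2N^{-1}\sum_m|U_m|$, and the right side has mean at most $2V^{1/2}$. Condition on $\xi^\pm$ and maximise $\sum_j\sigma_jy_{jl}$ over these indices only. The conditional mean of this maximum is always nonnegative. On the event just described it is at least $c\alpha(\log N)^{1/2}$. □

We can now describe one step. In the next three theorems $i\ge0$ and $\rho>0$ are fixed. The constants do not depend on $i$ or $\rho$, although the sample size from which the bounds apply does.

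**THEOREM 3.1.** *There is a constant $C_1$ such that, if $t_0$ is $i$-predictable and $r=\rho\delta_i$, then with high probability*
$$\sup_{t\in\mathcal B,\ |t-t_0|\le r}|T(t)-T(t_0)|\le C_1(\varepsilon r)^{1/2}.$$

**PROOF.** Put $h=h_i$, condition on $\mathcal G_h$, and work on $\Omega_h$. The set $D=\{s\in\Lambda:|s-\bar t_0|\le2r\}$ is then fixed. Let $D_0=\{\bar t_0\}$. For $m\ge1$, let $D_m\subset D$ be a $2^{1-m}r$-net with at most $(3\cdot2^m)^p$ points. Stop at the first $M$ with $2^{-M}r\le L\varepsilon$, so that $M=O(\ell)$.

Link each $s\in D_m$ to a nearest point $s^-\in D_{m-1}$. By (3.13), $\operatorname{Var}_hZ_h(u;s,s^-)\le C2^{-m}r/n$. Apply Bernstein's inequality to every link and every $u$ in a $1/4$-net of the sphere, and use (3.12). With conditional probability at least $1-2e^{-pm}$,
$$\max_{s\in D_m}|W_h(s,s^-)|\le C(m2^{-m}\varepsilon r)^{1/2}+Cm\ell\varepsilon.$$
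Summing over $m\le M$, we find that with high probability
$$\max_{s\in D_M}|W_h(s,\bar t_0)|\le C(\varepsilon r)^{1/2}+CL\varepsilon.$$

With high probability, every $t$ in the supremum lies within $3L\varepsilon=o_*(\delta_i)$ of $D_M$. The result follows from (3.7) and (3.9). □

Call $(t_0;t_1,\dots,t_N)$ an *$(r,A)$-cluster* if
$$|t_l-t_0|\le Ar\quad(1\le l\le N),\qquad \phi(t_l-t_m)\ge r/A\quad(1\le l<m\le N).$$
A step keeps exponentially many points apart.

**THEOREM 3.2.** *For each $A\ge1$ there are $A^+\ge1$ and $\nu(A)>0$ with the following property. Let $r=\rho\delta_i$ and $N\le e^{\nu(A)p}$. If $(t_0;t_1,\dots,t_N)$ is $i$-predictable and is an $(r,A)$-cluster with high probability, then its image under $T$ is an $((\varepsilon r)^{1/2},A^+)$-cluster with high probability.*

**PROOF.** Put $h=h_i$ and $q=(\varepsilon r)^{1/2}$, and note that $r/n=q^2/p$. Constants may depend on $A$. The upper bound required of a cluster follows from Theorem 3.1.

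With high probability, $\Omega_h$ occurs and the proxies form an $(r,2A)$-cluster. This event belongs to $\mathcal G_h$. Condition on $\mathcal G_h$ and work on this event. Let $s$ and $t$ be two of $\bar t_1,\dots,\bar t_N$, and write $W=W_h(s,t)$. By (3.13) and (3.14),
$$cq^2/p\le\operatorname{Var}_hZ_h(u;s,t)\le Cq^2/p\qquad\text{for all unit }u.$$
The summands of $Z_h$ are bounded by $C\ell/n=o(q/p)$, and $u'W-Z_h(u;s,t)$ is conditionally independent of $Z_h(u;s,t)$. The Berry–Esseen theorem therefore gives
$$P_h(|u'W|\le\eta qp^{-1/2})\le C\eta+o(1),$$
uniformly in $u$, in the pair $s,t$ and in the conditioning. Taking $\eta$ small, we obtain $E_h\phi(W)\ge cq$ from Lemma 2.1.

By (3.12), each of $\phi_1(W)$ and $\phi_2(W)$ is within $o(q)$ of a maximum of variables $Z_h(u;s,t)$ with $|u|\le1$. These maxima have conditional mean at most $Cq$, because $E_h|W|^2\le Cq^2$ by (3.10). Apply Lemma 3.3(i) to both, with $V=Cq^2/p$, $b=o(q/p)$ and $y$ a small multiple of $q$. For some $c_1>0$ this gives
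$$P_h\{\phi(W)\le c_1q\}\le4e^{-c_1p}.$$

With $\nu(A)=c_1/4$, a union bound covers all pairs. Since $\phi$ is 1-Lipschitz, (3.7) and (3.9) show that, with high probability, $\phi\{T(t_l)-T(t_m)\}\ge c_1q/2$ for all $1\le l<m\le N$. □

One cluster forces a large increment in any one given direction. To obtain all directions at once, we use several clusters of geometrically decreasing size.

**THEOREM 3.3.** *For each $A\ge1$ and $\nu>0$ there are an integer $M$ and a $c>0$ with the following property. Let $N=\lfloor e^{\nu p}\rfloor$ and $r_m=4^{-m}\rho\delta_i$. Suppose that, for each $1\le m\le M$, $(t_0;t_{m1},\dots,t_{mN})$ is $i$-predictable and is an $(r_m,A)$-cluster with high probability. Then with high probability*
$$\inf_{|a|=1}\max_{m,l}a'\{T(t_{ml})-T(t_0)\}\ge c\rho^{1/2}\delta_{i+1}.$$

**PROOF.** Put $h=h_i$ and $q_m=(\varepsilon r_m)^{1/2}$. Condition on $\mathcal G_h$, and work on the event that $\Omega_h$ occurs and the proxies form $(r_m,2A)$-clusters. Until $M$ is chosen, constants may depend on $A$ and $\nu$ but not on $M$. For unit $u$, define
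$$\Phi(u)=\sum_{m=1}^Mq_m^{-1}\max_lZ_h(u;\bar t_{ml},\bar t_0).$$

By (3.13) and (3.14), Lemma 3.3(ii) applies to the $m$th maximum with $\alpha^2=cq_m^2/p$, $V=Cq_m^2/p$ and $b=C\ell/n=o(q_m/p)$. Since $\log N\sim\nu p$ and $p\to\infty$, we obtain $E_h\Phi(u)\ge c_1M$.

Now $\Phi(u)$ is also the maximum, over $(l_1,\dots,l_M)$, of the sums
$$\sum_mq_m^{-1}Z_h(u;\bar t_{ml_m},\bar t_0).$$
When the terms are grouped by observation, each of these is a sum of conditionally independent centred variables bounded by $o(1/p)$. By (3.13), its conditional variance is at most
$$C\sum_{m_1,m_2}\frac{\min(r_{m_1},r_{m_2})}{n\,q_{m_1}q_{m_2}}=\frac Cp\sum_{m_1,m_2}2^{-|m_1-m_2|}\le\frac{CM}p.$$
Lemma 3.3(i), with $y=E_h\Phi(u)/2$, gives
$$P_h\{\Phi(u)\le c_1M/2\}\le2e^{-c_2Mp}.$$

Let $\eta=\min\{1,c_1/(8C_1A^{1/2})\}$, and take an $\eta$-net of the unit sphere with at most $(3/\eta)^p$ points. Choose $M$ so that $c_2M\ge1+\log(3/\eta)$. Then with high probability each $u$ in the net has indices $m,l$ for which $Z_h(u;\bar t_{ml},\bar t_0)\ge c_1q_m/2$. By (3.7), (3.9) and (3.12),
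$$u'\{T(t_{ml})-T(t_0)\}\ge c_1q_m/4.$$

By Theorem 3.1, the vector in braces has length at most $C_1A^{1/2}q_m$. Its inner product with any $a$ within $\eta$ of $u$ is therefore at least $c_1q_m/8$. Finally, $q_m\ge2^{-M}\rho^{1/2}\delta_{i+1}$. □

## 4. $k$-step $M$-estimators

We use the following conditions on the estimators.

(I.1) $|\theta^*-\theta|=O_p(\delta_0)$.

(I.2) $\hat\lambda-\lambda=O_p(\varepsilon^\gamma)$ for some $\gamma>1/4$.

(I.3) $|\hat\theta-\theta|=O_p(\delta_0)$ and, for some $K<\infty$, $\big|n^{-1}\sum_jx_j\psi(Y_j-x_j'\hat\theta)\big|=O_p(\varepsilon\ell^K)$.

Condition (I.2) is weaker than $n^{1/2}$-consistency. Condition (I.3) is our definition of an $M$-estimator, since a discontinuous equation need not have an exact root. Regression quantiles satisfy it (Theorem 5.3). Part (iii) of the next lemma constructs such an estimator for general $\psi$.

**LEMMA 4.1.** *Suppose that* (I.2) *holds, and fix $k\ge0$.*

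(i) *$\hat T^k(t)-T^k(t)=o_*(\delta_k)$ for $t\in\mathcal B$.*

(ii) *Under* (I.3), *$\hat\theta-T(0)=o_*(\delta_0)$, $\hat\theta$ is $0$-predictable, and $T^k(\hat\theta)-\hat\theta=o_*(\delta_k)$.*

(iii) *Under* (I.1), *$\hat T^m(\theta^*)$ satisfies* (I.3) *when $m=\lceil\log_2\log n\rceil$.*

**PROOF.** With $\beta=\hat\lambda^{-1}-1=o_*(\varepsilon^{1/4})$, we have $\hat T(t)=T(t)+\beta\{T(t)-t\}$. So $\hat T$ maps $\mathcal B$ into itself with high probability.

We prove (i) by induction. Let $s=\hat T^k(t)$, and suppose that $s-T^k(t)=o_*(\delta_k)$. By (3.7), $T(s)-T^{k+1}(t)=o_*(\delta_{k+1})$. Both $T^k(t)$ and $T^{k+1}(t)$ lie in $T^k(\mathcal B)$, so (3.6) gives $|T(s)-s|\le5L^2\delta_k$. Since $\varepsilon^{1/4}\delta_k\le\delta_{k+1}$, the term $\beta\{T(s)-s\}$ is $o_*(\delta_{k+1})$, as required.

For (ii), condition (I.3) gives $T(\hat\theta)-\hat\theta=o_*(\delta_i)$ for every fixed $i$. When $\hat\theta\in\mathcal B$, (3.6) then gives $|\hat\theta-T(0)|\le5L^2\delta_1$, apart from an event of vanishing probability. This bound does not involve $B$, which may be taken arbitrarily large, so it holds with high probability. By Lemma 3.1 and (3.8), $\hat\theta$ is $0$-predictable with proxy $\pi(T_{h_0}(0))$. By (3.7), $T^{i+1}(\hat\theta)-T^i(\hat\theta)=o_*(\delta_k)$ for each $i<k$, and we sum over $i$.

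For (iii), note that $|\beta|\,|s-t|\le(\varepsilon|s-t|)^{1/2}$ on $\mathcal B$ with high probability. Hence $\hat T$ satisfies (3.1), and so also (3.6), with $2L$ in place of $L$. Since $\delta_m\le2\varepsilon$, we obtain $|\hat T^{m+1}(t)-\hat T^m(t)|\le32L^2\varepsilon$ on $\mathcal B$. Again $B$ is arbitrary. □

The following is our main result.

**THEOREM 4.1.** *Suppose that* (C.1)–(C.6), (I.2) *and* (I.3) *hold. Fix $k\ge1$ and $R>0$, and let $\mathcal K$ be the convex hull of*
$$\{\hat T^k(t):|t-\hat\theta|\le R(p/n)^{1/2}\}.$$
*There are constants $0<c<C<\infty$ such that, with probability tending to one,*
$$\{t:|t-\hat\theta|\le c\delta_k\}\subset\mathcal K\subset\{t:|t-\hat\theta|\le C\delta_k\}. \tag{4.1}$$
*Moreover, given nonrandom unit vectors $a_0$, there are nonrandom finite sets $S\subset\{s:|s|\le R\delta_0,\ a_0's=0\}$, not depending on $\theta$, such that with probability tending to one*
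$$\inf_{|a|=1}\max_{s\in S}a'\{\hat T^k(\hat\theta+s)-\hat\theta\}\ge c\delta_k. \tag{4.2}$$

**PROOF.** Take $B\ge2R$, so that all the starting values lie in $\mathcal B$ with high probability. By Lemma 4.1 we may replace $\hat T^k(t)-\hat\theta$ by $T^k(t)-T^k(\hat\theta)$.

The point $T^i(\hat\theta)$ is $i$-predictable. Apply Theorem 3.1 for $i=0,\dots,k-1$, starting with $\rho=R$ and replacing $\rho$ by $C_1\rho^{1/2}$ at each step. This proves the outer inclusion in (4.1). The inner inclusion follows from (4.2) by the separating hyperplane theorem.

To prove (4.2), we first construct a nonrandom cluster. Let $g_1,g_2,\dots$ be independent $N(0,n^{-1}I)$ vectors. By Lemma 2.1, $E\phi(g_1-g_2)\ge c_1\delta_0$. By Gaussian concentration, each of the events
$$\phi(g_l-g_m)\le c_1\delta_0/2\ \ (l\ne m),\qquad |g_l|\ge2\delta_0,\qquad |a_0'g_l|\ge c_1\delta_0/8$$
has probability at most $2e^{-c_2p}$. If $N\le e^{c_2p/4}$, some realisation of $g_1,\dots,g_N$ avoids them all. For this realisation put $s_l=g_l-a_0a_0'g_l$. Then $(0;s_1,\dots,s_N)$ is a $(\delta_0,A_0)$-cluster orthogonal to $a_0$, with $A_0=\max(2,4/c_1)$.

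We choose the remaining constants in the following order. In the notation of Theorem 3.2, let $A_{i+1}=A_i^+$ and
$$\nu=\min\{c_2/4,\nu(A_0),\dots,\nu(A_{k-1})\},\qquad N=\lfloor e^{\nu p}\rfloor.$$
Let $M$ be given by Theorem 3.3 for $A_{k-1}$ and $\nu$. Finally, put
$$\rho_m=(R/A_0)\,4^{-m2^{k-1}},\qquad S=\{\rho_ms_l:1\le m\le M,\ 1\le l\le N\}.$$

For each $m$, the family $(\hat\theta;\hat\theta+\rho_ms_1,\dots,\hat\theta+\rho_ms_N)$ is a $(\rho_m\delta_0,A_0)$-cluster. It is $0$-predictable, because $\hat\theta$ is and the $s_l$ are nonrandom. By $k-1$ applications of Theorem 3.2, its image under $T^{k-1}$ is $(k-1)$-predictable and is, with high probability, an $(r_m,A_{k-1})$-cluster, where
$$r_m=\rho_m^{\,2^{1-k}}\delta_{k-1}=4^{-m}(R/A_0)^{2^{1-k}}\delta_{k-1}.$$
Theorem 3.3, applied to the last step, gives (4.2). □

The same argument can be centred at the $0$-predictable point $0$. With $k=1$ it shows that, under our conditions, $\sup_{|t|\le R\delta_0}n^{1/2}a'\{T(t)-T(0)\}$ has exact order $p^{3/4}n^{-1/4}$ for all unit $a$. This is the rate in Theorem 3.3 of Welsh (1989) without its factor $(\log n)^{1/2}$.

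## 5. Growth conditions for asymptotic normality

To turn Theorem 4.1 into limit laws, we need the limit law along one sequence of iterates. We use the sequence that starts from the true parameter.

**LEMMA 5.1.** *Fix $k\ge1$, and let $a$ be either a nonrandom unit vector or $T(0)/\delta_0$. Then*
$$a'\{T^k(0)-T(0)\}=O_p(\ell\varepsilon^{1/4}n^{-1/2}+\ell^{10}\varepsilon).$$

**PROOF.** Let $h$ range over the $O(\ell)$ dyadic numbers in $[2\varepsilon,L^{-2}]$. Denote the largest by $h_+$ and the smallest by $2h_-$. With $D_h=T_{h/2}-T_h$,
$$T=T_{h_+}+\sum_hD_h+(T-T_{h_-}).$$

Put $t=T^{k-1}(0)$ and $t_h=\pi(T_h^{k-1}(0))$, which is $\mathcal G_h$-measurable. By (3.1) and (3.2), the distances $y_i=|T^i(0)-T_h^i(0)|$ satisfy
$$y_{i+1}\le L(\varepsilon y_i)^{1/2}+2L(\varepsilon h)^{1/2}\le\tfrac12y_i+\tfrac52L^2(\varepsilon h)^{1/2}.$$
Hence $|t-t_h|\le6L^2(\varepsilon h)^{1/2}$, and (3.3) gives $|D_h(t)-D_h(t_h)|\le CL^3\varepsilon$. Also, $|T_{h_+}(t)-T_{h_+}(0)|\le CL^2\varepsilon$, and $|T-T_{h_-}|\le2L\varepsilon$ on $\mathcal B$. Therefore
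$$T(t)-T(0)=\sum_h\{D_h(t_h)-D_h(0)\}+O_p(\ell^{10}\varepsilon).$$

Let $a_h=E_ha$. By (3.2) and (3.3), $|a-a_h|\le Lh^{1/2}$ and $|D_h(t_h)-D_h(0)|\le CL\varepsilon h^{-1/2}$. So replacing $a$ by $a_h$ in the term indexed by $h$ changes it by at most $CL^2\varepsilon$.

Finally, $D_h(t_h)-D_h(0)=E_{h/2}W_h(t_h,0)$. By Jensen's inequality and (3.10), on $\Omega_h$,
$$E_h\big|a_h'\{D_h(t_h)-D_h(0)\}\big|\le C|a_h|(\delta_0/n)^{1/2}.$$
Since $E|a_h|\le C$, summing over $h$ completes the proof. □

**THEOREM 5.1.** *Suppose that* (C.1)–(C.6), (I.1) *and* (I.2) *hold, that $k\ge1$ is fixed, and that* (1.3) *holds. Let $\tilde\theta=\hat T^k(\theta^*)$. Then $|\tilde\theta-\hat\theta|=o_p(n^{-1/2})$ for every $\hat\theta$ satisfying* (I.3). *For nonrandom unit vectors $a$,*
$$\lambda(n/d)^{1/2}a'(\tilde\theta-\theta)\to_{\mathcal D}N(0,1), \tag{5.1}$$
*and*
$$\{n\lambda^2|\tilde\theta-\theta|^2/d-p\}/(2p)^{1/2}\to_{\mathcal D}N(0,1). \tag{5.2}$$

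**PROOF.** An estimator $\hat\theta$ satisfying (I.3) exists by Lemma 4.1(iii). Since $R$ is arbitrary in Theorem 4.1, both $\tilde\theta$ and $T^k(0)$ are within $O_p(\delta_k)=o_p(n^{-1/2})$ of $\hat\theta$. Likewise, $T(0)$ is within $O_p(\delta_1)$ of $\hat\theta$.

Put $w=\tilde\theta-T(0)$. By Lemma 5.1, $a'w=o_p(n^{-1/2})$ and $nT(0)'w=o_p(p^{1/2})$. Also $n|w|^2=O_p(n\delta_1^2)=o_p(p^{1/2})$, because (1.3) implies $p^2/n\to0$. It is therefore enough to prove (5.1) and (5.2) with $T(0)$ in place of $\tilde\theta$.

By (2.4), $\max_j|x_j|^2/n\to0$, so (5.1) follows from Lindeberg's theorem. For the same reason, the diagonal part of the quadratic form $n|T(0)|^2$ is $dp+o_p(p^{1/2})$. The matrix of its off-diagonal part has bounded spectral norm and squared Frobenius norm $p-o(p)$. A quadratic form with zero diagonal in independent, identically distributed, bounded centred variables is asymptotically normal when the ratio of its spectral norm to its Frobenius norm tends to zero [de Jong (1987), Theorem 5.2]. This gives (5.2). □

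The next theorem, applied along a subsequence if necessary, shows that (1.3) cannot be weakened. The failure occurs even though the initial estimator agrees exactly with $\hat\theta$ in the contrast of interest.

**THEOREM 5.2.** *Suppose that* (C.1)–(C.6), (I.2) *and* (I.3) *hold, that $k\ge1$ is fixed, and that $\liminf n^{1/2}\delta_k>0$. Let $a$ be any sequence of nonrandom unit vectors.*

(i) *There is an estimator $\theta^*$, satisfying* (I.1) *and $a'\theta^*=a'\hat\theta$, for which* (5.1) *fails. If $n^{1/2}\delta_k\to\infty$, it can be chosen so that $n^{1/2}a'(\tilde\theta-\theta)$ is not bounded in probability.*

(ii) *For any given sequence $\theta_0$, there is an estimator $\theta^*$, satisfying* (I.1) *and $a'\theta^*=a'\hat\theta$, for which* (5.2) *fails at $\theta=\theta_0$.*

(iii) *If some estimator $\theta^\circ$ satisfies $a'(\theta^\circ-\theta)=O_p(n^{-1/2})$, then* (i) *and* (ii) *also hold with $a'\theta^*=a'\theta^\circ$ in place of $a'\theta^*=a'\hat\theta$.*

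**PROOF.** Two sequences of random variables cannot have the same limit law if, with high probability, one exceeds the other by a fixed positive amount. If the excess tends to infinity, they cannot both be bounded in probability.

Take $S$ from Theorem 4.1 with $a_0=a$ and $R=1$. For (i), let $s_\pm$ maximise $\pm a'\hat T^k(\hat\theta+s)$ over $s\in S$, and put $\theta_\pm^*=\hat\theta+s_\pm$. These estimators are computed from the data and satisfy (I.1). By (4.2), the corresponding $k$-step estimators satisfy $a'(\tilde\theta_+-\tilde\theta_-)\ge2c\delta_k$ with high probability. So one of the two has the asserted property.

For (ii), let $s_\pm$ instead maximise $\pm|\hat T^k(\hat\theta+s)-\theta_0|$, and take $\theta=\theta_0=0$. With $w=\hat T^k(\hat\theta+s)-\hat\theta$, (4.1) gives
$$|\hat T^k(\hat\theta+s)|^2=|\hat\theta|^2+2\hat\theta'w+O(\delta_k^2).$$
We have $|\hat\theta|/\delta_0\to_Pd^{1/2}$. Since (4.2) is uniform in direction, it applies to $\pm\hat\theta/|\hat\theta|$. Hence, with high probability,
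$$np^{-1/2}\big(|\tilde\theta_+|^2-|\tilde\theta_-|^2\big)\ge cnp^{-1/2}\delta_0\delta_k=cn^{1/2}\delta_k.$$
So (5.2) fails for one of the two estimators.

For (iii), use the centre $t_0=\hat\theta+aa'(\theta^\circ-\hat\theta)$. The hypothesis on $\delta_k$ implies $p\ge cn^{1/3}$, so terms of order $O_p(n^{-1/2})$ are $o_*(\delta_0)$. Since $a'T(0)=O_p(n^{-1/2})$, Lemma 4.1(ii) gives $t_0-\hat\theta=o_*(\delta_0)$. By (3.7) and Lemma 4.1(i),
$$\hat T^k(t_0+s)-\hat T^k(\hat\theta+s)=o_*(\delta_k),\qquad s\in S.$$
The preceding arguments now apply without change. □

By part (iii), the threshold is unchanged if, as in Welsh (1989), the initial estimator must also be $n^{1/2}$-consistent for the contrast, provided such an estimator exists.

Finally, we treat the regression quantiles of Koenker and Bassett (1978). The proof adapts arguments of Jurečková (1977) and Ruppert and Carroll (1980).

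**THEOREM 5.3.** *Let $0<\tau<1$ and $\psi(y)=\tau-I(y<0)$. Suppose that $F(0)=\tau$, that $F$ has a bounded Lipschitz density with $f(0)>0$, and that* (C.4)–(C.6) *hold. Then* (C.1)–(C.3) *hold with $\lambda=f(0)$ and $d=\tau(1-\tau)$, and any minimiser $\hat\theta$ of*
$$G(t)=\sum_j(Y_j-x_j't)\psi(Y_j-x_j't)$$
*satisfies* (I.3). *Thus, under* (I.2), *Theorems* 4.1, 5.1 *and* 5.2 *apply to the $\tau$th regression quantile.*

**PROOF.** Conditions (C.1)–(C.3) are immediate. The function $G$ is convex, and a positive multiple of $t-T(t)$ is a subgradient at $t$. With high probability, $|T(t)|\le|t|/2$ on the boundary of $\mathcal B$. Then $G$ increases strictly along every ray leaving $\mathcal B$, so $\hat\theta\in\mathcal B$.

Almost surely, at most $p$ residuals vanish at any $t$, since otherwise some $p+1$ errors would satisfy a fixed nontrivial linear relation. Because $0$ is a subgradient at $\hat\theta$, the vector $\sum_jx_j\psi(Y_j-x_j'\hat\theta)$ is a combination of at most $p$ of the $x_j$ with bounded coefficients. By (2.4), its length is at most $Cp\ell$. □

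Applied to $Y_j-v$ with $\tau=F(v)$, this theorem also shows that estimators satisfying (I.1) always exist under (C.1)–(C.6).

If $p\sim n^\alpha$ with $0<\alpha<1/2$, the number of steps that protects against every start satisfying (I.1) is thus the least $k$ with
$$2^k>\frac{1-\alpha}{1-2\alpha}.$$
This is a worst-case statement. The unfavourable starts are selected from exponentially many candidates, and a particular start such as least squares may need fewer steps. The lower bound is also proved only for fixed $k$. We have not determined whether a number of steps growing with $n$ can erase the initial estimator when $p^2/n$ does not tend to zero.
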